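# Global guarantees for gradient based pre-training in stacked Denoising autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise pre-training of denoising autoencoders is known to reach points with small gradients, but the quality of the resulting nonlinear networks has been established only for special data models. We show that a form of layer-wise pre-training competes with the globally optimal autoencoder on *every* data distribution. Each layer is a sigmoid denoising autoencoder, trained by randomized stochastic gradients from a random initialization, whose inputs are the prediction errors of the earlier layers. The competitor may use any encoder and may see the uncorrupted input.

Against decoders of bounded scale with $d_h$ hidden units, the stack attains excess loss $\epsilon$ per visible unit while reading $\mathcal O(d_h/\epsilon^2)$ of the $d_v$ visible units, which is optimal. For sparse over-complete codes, the dependence on $d_h$ becomes nearly logarithmic. Training takes polynomial time, and the sample size does not depend on $d_v$.

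Repeating the stack gives a *total* excess loss of $\mathcal O(d_h\log(e+d_v/d_h))$. Hence Boltzmann machines and deep belief networks with bounded logits are learned in polynomial time to this KL divergence. If one-way functions exist, no efficient method achieves a better order for general hidden distributions.

## 1 Introduction

Unsupervised pre-training builds a deep network one layer at a time [13, 6]. With denoising autoencoders (DA), each layer learns by stochastic gradients to restore an input of which a part has been erased [25]. The objective is non-convex, and a layer is frozen before the next one is seen. It is therefore not clear why the final network should be any good.

Ithapu, Ravi and Singh [16, 17] asked when this procedure is guaranteed to work, how many samples it needs, and whether it can be carried out on small sub-networks. Using randomized stochastic gradients (RSG) [9], they bounded the expected squared gradient by $\mathcal O((d_hd_v)^{3/4}/\sqrt N)$ after $N$ steps. Their bound needs no data model, but it does not compare the loss with its minimum.

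Later results on the quality of nonlinear autoencoders do assume a model. Examples are random sparse networks [1], generative linear models [23], spiked distributions [22] and manifolds [27]. Without a model, the closest results concern the compression of clean data by other algorithms. Hazan and Ma [11] compete with over-complete dictionaries using sum-of-squares relaxations, and lose a constant factor in the error. Bhaskara and Tai [4] obtain additive error for the squared loss by a greedy combinatorial method. For low-rank structure, trace-norm methods give distribution-free bounds in multi-task learning [21, 7]. We know of no distribution-free global guarantee for layer-wise gradient training of nonlinear autoencoders.

We obtain one by changing what a layer passes on. Each layer predicts the visible units that have not been read yet. Its error on one of them, called an *innovation*, is added to the input of all later layers. The optimizer is the RSG scheme of [16], applied to all weights of the layer.

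Our **contributions** are as follows. The upper bounds on the loss hold for every data distribution and against every encoder.

1. The stack matches the best under-complete or sparse over-complete autoencoder in polynomial time (Theorem 3.4, Corollary 4.2). It needs to read only a random sub-network whose size is independent of $d_v$. That size is optimal in the first case and nearly optimal in the second (Lemma 4.3).
2. With $\log d_v$ passes, the excess loss summed over all visible units is $\mathcal O(d_h\log(e+d_v/d_h))$ for bounded logits. Against an *arbitrary decoder* with $M$ codewords it is $\mathcal O(\log M+\log\log d_v)$, in quasi-polynomial time (Theorem 5.2). This gives a comparison with the global minimum of the objective in [16], with no bound on the optimal weights (Corollary 5.3).
3. The stack is a density estimator whose KL error has the best order possible in polynomial time (Corollary 5.4, Lemma 5.5).

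These guarantees are improper: the stack is larger than the autoencoder it competes with. We do not claim that a single DA reaches its own global minimum.

## 2 Preliminaries

Write $d=d_v$, and let $x\in\mathbb R^d$ have an arbitrary distribution $\mathcal D$. The corrupted input is $\tilde x_j=\xi_jx_j$, where the $\xi_j\in\{0,1\}$ are independent and vanish with probability $\zeta<1$. The objective studied in [16] is
$$f(W)=\mathbb E\,\|x-\sigma(W^T\sigma(W\tilde x))\|^2,\qquad W\in\mathbb R^{d_h\times d},\tag{1}$$
where $\sigma$ is the logistic sigmoid. Its infimum is denoted by $f^*$. Throughout, $\|\cdot\|$ is the Euclidean norm, $[s]_B$ is $s$ clipped to $[-B,B]$, and logarithms are natural.

We describe a reconstruction by the vector $\theta$ that enters the output nonlinearity. Its loss per visible unit is
$$\mathcal L(\theta)=\frac1d\sum_{j=1}^d\mathbb E\,\ell(x_j,\theta_j).$$
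The main example is the cross-entropy $\ell(x,\theta)=\log(1+e^\theta)-x\theta$ of the reconstruction $\sigma(\theta)$, for $x\in[0,1]$. The *residual* $r(x,\theta)$ is minus a fixed subgradient of $\ell(x,\cdot)$ at $\theta$. For the cross-entropy it is $x-\sigma(\theta)$.

**References.** A *reference* is a square-integrable random vector $\theta^*=\sum_{i=1}^{d_h}h_ia_i$. The decoder weights $a_i\in\mathbb R^d$ are fixed, and the code $h$ has any joint distribution with $x$. Thus $h$ may be computed from the clean input by a network of any size, or it may be a latent variable that generated $x$. The pair $(x,h)$ is independent of our corruption and our training. An output bias counts as one hidden unit.

For even $p$ and $q=p/(p-1)$, define
$$\Lambda_p(\theta^*)=\inf\ \frac1{\sqrt d}\sum_i\|a_i\|\,\|h_i\|_{L^q},$$
where the infimum is over all such representations of $\theta^*$. Two classes are of special interest.

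- **(U) Under-complete.** Suppose $\mathbb E\|\theta^*\|^2\le\Lambda^2d$. Taking the $a_i$ orthonormal and using Cauchy–Schwarz gives $\Lambda_2\le\Lambda\sqrt{d_h}$.
- **(O) Sparse over-complete.** Suppose $\|a_i\|\le\sqrt d$ and $\mathbb E(\sum_i|h_i|)^2\le\Lambda^2$. Hölder's inequality gives $\Lambda_p\le d_h^{1/p}(\sum_i\mathbb E|h_i|^q)^{1/q}\le\Lambda d_h^{1/p}$. Here $d_h$ may be much larger than $d$.

**The stack.** Fix an order of the visible units and a depth $k\le d$. Layer $t\le k$ has $n$ hidden units. From the input $z^t=(u_1,\dots,u_{t-1})/\sqrt k$ it computes
$$\theta^t_j=V_j\cdot\sigma(Wz^t+b),\qquad j\ge t,$$
with its own parameters $W,b,V$. We then set
$$\theta_t=\theta^t_t,\qquad r_t=r(x_t,\theta_t),\qquad u_t=\xi_tr_t .$$
The prediction $\theta_t$ uses only units $1,\dots,t-1$, so the stack cannot copy its input.

If $W$ and the $V_j$ are joined into one $n\times d$ matrix, the layer is a tied-weight DA in which the units $j\ge t$ are clamped to zero and only those units are scored. The same splitting appears in the proof of [16, Lemma 4.1].

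We use only two facts about $u_t$: it lies in $[-1,1]$, and its average over $\xi_t$ is $(1-\zeta)r_t$. For the cross-entropy one may therefore take $u_t=\tilde x_t-(1-\zeta)\sigma(\theta_t)$, which does not require knowing which units were corrupted.

**Training.** The layers are trained in order and then frozen. Initially, the entries of $W$ are independent standard Gaussians, the biases are independent and uniform on $[-T,T]$, and $V=0$. Layer $t$ takes $N$ stochastic gradient steps on $\sum_{j\ge t}\ell(x_j,\theta^t_j)$. Each step uses one fresh example and updates all of $W,b,V$ with the same step size. The layer keeps iterate $R$, where $R$ is uniform on $\{1,\dots,N\}$. All expectations below, including the one in $\mathcal L$, cover both training and an independent test example.

*High Level Idea.* By convexity, the total excess loss is at most $\sum_t\mathbb E[r_t\theta_t^*]-\sum_t\mathbb E[r_t\theta_t]$. Random stopping makes the second sum almost non-negative. The first sum involves an unknown encoder, which no layer can be expected to learn. However, training makes each residual nearly orthogonal to simple functions of the earlier innovations. As a result, $u$ behaves like a martingale difference sequence up to its $p$-th moments. Such a vector has a small projection on every fixed direction $a_i$, so it cannot correlate with $\sum_ih_ia_i$, however $h$ is chosen.

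Several ingredients are borrowed. Innovations come from filtering theory [18], and predicting units in sequence is the basis of NADE [20]. Azuma [3] observed that orthogonality can replace the martingale property. Deducing loss bounds from uncorrelated residuals is the principle of defensive forecasting [26] and of multiaccuracy [12, 10]. Within one layer we use random Fourier features [24], in the regime where the encoder weights move little [28].

## 3 Stacked Denoising Autoencoders (DA) pre-training

We make the following assumptions on the loss.

**Assumption (A1).** $\ell\ge0$ and $\ell(x,0)\le1$.

**Assumption (A2).** $\ell(x,\cdot)$ is convex and $1$-Lipschitz.

They hold for the cross-entropy, and for $|x-\theta|$ when $|x|\le1$. Squared error is treated in Section 5.

Fix an even $p$ with $2\le p\le k$, and let $0<\delta\le(2k)^{-3p}$. We use the step size $\delta/n$ and
$$T=4\sqrt k\log\frac{64}\delta,\qquad K=16T,\qquad N=\Big\lceil\frac{48K^2}{\delta^3}\Big\rceil,\qquad n=\big\lceil N\sqrt{Kkd}\,\big\rceil.\tag{2}$$
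Costs are always quoted for $\delta=(2k)^{-3p}$. The stack then uses $k^{\mathcal O(p)}$ examples and $d^{3/2}k^{\mathcal O(p)}$ arithmetic operations.

Section 5 appends further coordinates to the inputs. The proofs in this section use only the following properties. The input $z^t$ has at most $2k$ coordinates, all in $[-1,1]$. It extends $z^{t-1}$ and contains $u_s/\sqrt k$ for $s<t$. It is computed by frozen layers from units $1,\dots,t-1$ and their corruption variables.

**Lemma 3.1 (Residuals of one-layer DA).** *For every layer $t$ the following hold.*

*(a) $\mathbb E[r_t\theta_t]\ge-\delta$.*

*(b) Fix $\eta\in(0,1]$, a vector $z_0$ and a multi-index $\alpha$, and put $y=\eta(z^t-z_0)$. Then*
$$\big|\mathbb E\big[r_t\,y^\alpha e^{-\|y\|^2/2}\big]\big|\le\delta\sqrt{\alpha!}.$$
*The same bound holds with $u_t$ in place of $r_t$.*

*Proof.* Condition on the earlier layers. At step $\nu$, let $V^\nu$ be the value of $V_t$. Let $z_\nu,\phi^\nu,\theta^\nu,r^\nu$ be the input, the hidden activations, and the output and residual at unit $t$, all on the $\nu$-th example. That example is independent of the $\nu$-th iterate. Hence the expectations in the lemma equal the expected averages of the corresponding training quantities over $\nu=1,\dots,N$.

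The update is $V^{\nu+1}=V^\nu+(\delta/n)r^\nu\phi^\nu$ with $V^1=0$. Therefore
$$0\le n\|V^{N+1}\|^2=\sum_\nu\Big(2\delta r^\nu\theta^\nu+\delta^2(r^\nu)^2\frac{\|\phi^\nu\|^2}n\Big)\le2\delta\sum_\nu r^\nu\theta^\nu+\delta^2N.$$
This proves (a). Convexity gives $r(x,\theta)\theta\le\ell(x,0)-\ell(x,\theta)\le1$, so we also have
$$n\|V^{N+1}\|^2\le3\delta N.\tag{3}$$

For (b), we first represent $\Phi(z)=y^\alpha e^{-\|y\|^2/2}/\sqrt{\alpha!}$ by a randomly initialized unit $(w,b)$. Let $\mathrm{He}_\alpha$ be the probabilists' Hermite polynomial, and set
$$H(w)=(-\mathrm i)^{|\alpha|}\mathrm{He}_\alpha(w)\,e^{-\mathrm i\eta w\cdot z_0}/\sqrt{\alpha!}.$$
Then $\mathbb E|H|^2=1$, and Gaussian integration by parts gives $\Phi(z)=\mathbb E[H(w)e^{\mathrm i\eta w\cdot z}]$.

Let $Y$ be an independent standard logistic variable. Then $\sigma(s+b)=\Pr_Y(-b\le s+Y)$, and $\chi:=\mathbb Ee^{\mathrm i\eta Y}=\pi\eta/\sinh(\pi\eta)\ge1/4$. Integrating over $b$,
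$$\mathbb E_b\big[2T\mathrm i\eta\,e^{-\mathrm i\eta b}\sigma(s+b)\big]=\mathbb E_Ye^{\mathrm i\eta[s+Y]_T}-e^{-\mathrm i\eta T}.$$
By symmetry, $\mathbb E_{w,b}\,\sigma(w\cdot z+b)=1/2$. So the function
$$\psi(w,b)=\chi^{-1}\big(2T\mathrm i\eta\,e^{-\mathrm i\eta b}H(w)+2e^{-\mathrm i\eta T}\,\mathbb EH\big)$$
satisfies $\|\psi\|_{L^2}\le K$ and
$$\mathbb E[\psi\,\sigma(w\cdot z+b)]=\chi^{-1}\mathbb E\big[H(w)e^{\mathrm i\eta[w\cdot z+Y]_T}\big].$$
Without the clipping, the right side is $\Phi(z)$. Since $\|z\|^2\le2k$, clipping occurs with probability at most $2e^{-T^2/(16k)}+2e^{-T/2}\le(\delta/32)^2$. By Cauchy–Schwarz,
$$\big|\mathbb E[\psi\,\sigma(w\cdot z+b)]-\Phi(z)\big|\le\delta/4.$$

Let $\Psi\in\mathbb C^n$ list the values of $\psi$ at the $n$ initial units. The input $z_\nu$ is independent of these units. Replacing the expectation above by their average therefore adds an expected error of at most $K/\sqrt n\le\delta/4$.

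Next we bound the movement of the units. Every decoder weight stays below $\delta N/n$ in absolute value. So each encoder weight and bias has gradient at most $d\delta N/(4n)$, and moves by at most $d\delta^2N^2/(4n^2)$ in total. On any input, each hidden activation then changes by at most $3kd\delta^2N^2/(16n^2)\le\delta/(4K)$. Combining the three errors,
$$\mathbb E\,\big|\Psi\cdot\phi^\nu/n-\Phi(z_\nu)\big|\le3\delta/4.$$
Finally, by (3) and (2),
$$\mathbb E\,\Big|\frac1N\sum_\nu r^\nu\,\frac{\Psi\cdot\phi^\nu}n\Big|=\frac{\mathbb E|\Psi\cdot V^{N+1}|}{\delta N}\le K\sqrt{\frac3{\delta N}}\le\frac\delta4 .$$
The last two displays prove (b) for $r_t$. Replacing $r_t$ by $u_t$ multiplies the expectation by $1-\zeta$. ∎

The usual proof of martingale concentration tracks an exponential moment. Lemma 3.1 is too weak to control exponentials, so we use a Taylor polynomial instead. The next lemma allows random coefficients, which Section 5 will need.

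**Lemma 3.2 (A polynomial potential).** *Fix $\eta\in[k^{-1/2},1]$ and a vector $z_0$ that vanishes in the innovation coordinates. Put $y^t=\eta(z^t-z_0)$, with $z_0$ truncated to the length of $z^t$. Let each $g_t$ be either a constant with $|g_t|\le\sqrt k$ or a fixed coordinate of $y^t$. Let $\omega_0=1$ and $\omega_t=\lambda_te^{-\|y^t\|^2/2}$ with constants $\lambda_t\in[0,1]$. If $\omega_te^{g_t^2/2}\le\omega_{t-1}$ for all $t$, then*
$$\mathbb E\Big[\omega_k\Big(\sum_{t\le k}u_tg_t\Big)^p\Big]\le4(p/2)^p.$$

*Proof.* Let $F(s)=\sum_{j=0}^{p/2}s^{2j}/(2j)!$. This polynomial is convex, and each of its even derivatives lies between $0$ and $F$. Taylor's formula gives
$$\tfrac12\big(F(s+g)+F(s-g)\big)\le F(s)\cosh g\le F(s)e^{g^2/2}.$$
For $|u|\le1$, convexity then gives
$$F(s+ug)\le F(s)e^{g^2/2}+u\,\Delta(s,g),\qquad\Delta(s,g)=\tfrac12\big(F(s+g)-F(s-g)\big).$$
With $S_t=\sum_{s\le t}u_sg_s$, it follows that
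$$\mathbb E[\omega_tF(S_t)]\le\mathbb E[\omega_{t-1}F(S_{t-1})]+\mathbb E[u_t\,\omega_t\,\Delta(S_{t-1},g_t)].\tag{4}$$

Each $u_s$ with $s<t$ is a coordinate of $y^t$ multiplied by $\sqrt k/\eta\le k$. So $S_{t-1}\pm g_t$ is a polynomial in $y^t$ of degree at most $2$, whose coefficients have absolute sum at most $k^{5/2}$. Every monomial $y^\alpha$ in its $j$-th power has $\sqrt{\alpha!}\le\sqrt{(2j)!}\le2^jj!$. By Lemma 3.1(b), the last term of (4) is at most
$$\delta\sum_{j\le p}(2k^{5/2})^j\le2\delta(2k^{5/2})^p\le1/k.$$
Summing (4) over $t$ gives $\mathbb E[\omega_kF(S_k)]\le2$. The claim follows from $F(s)\ge s^p/p!$ and $p!\le2(p/2)^p$. ∎

**Corollary 3.3 (Moments of the innovations).** *For every fixed $a\in\mathbb R^k$,*
$$\|a\cdot u\|_{L^p}\le3\sqrt p\,\|a\|.$$

*Proof.* Let $\|a\|=1$. Apply Lemma 3.2 with $g_t=\sqrt p\,a_t$, $\lambda_t=\exp(-\sum_{s\le t}g_s^2/2)$, $\eta=k^{-1/2}$ and $z_0=0$. The hypothesis holds because $\|y^t\|$ is non-decreasing in $t$. Also $\|y^k\|^2\le2$, so $\omega_k\ge e^{-p/2-1}$. Thus
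$$\mathbb E(\sqrt p\,a\cdot u)^p\le4e^{p/2+1}(p/2)^p\le(ep)^p.\qquad∎$$

**Theorem 3.4 (Global guarantee for stacked DA).** *For every distribution $\mathcal D$, every reference and every $k'\le k$,*
$$\sum_{t\le k'}\mathbb E\big[\ell(x_t,\theta_t)-\ell(x_t,\theta_t^*)\big]\le\frac{3\sqrt p}{1-\zeta}\sum_i\|h_i\|_{L^q}\Big(\sum_{t\le k'}a_{it}^2\Big)^{1/2}+k\delta.\tag{5}$$
*In particular, for $k=d$,*
$$\mathcal L(\theta)\le\inf_{\theta^*}\Big\{\mathcal L(\theta^*)+\frac{3\Lambda_p(\theta^*)}{1-\zeta}\sqrt{\frac pd}\Big\}+\delta .$$

*Proof.* By convexity, $\ell(x_t,\theta_t)-\ell(x_t,\theta^*_t)\le r_t\theta_t^*-r_t\theta_t$. By Lemma 3.1(a), the second term contributes at most $\delta$ in expectation. Since $\xi_t$ is independent of $(x,h,\theta_t)$, we have $\mathbb E[r_t\theta^*_t]=\mathbb E[u_t\theta^*_t]/(1-\zeta)$. By Hölder's inequality,
$$\sum_{t\le k'}\mathbb E[u_t\theta_t^*]=\sum_i\mathbb E\Big[h_i\sum_{t\le k'}a_{it}u_t\Big]\le\sum_i\|h_i\|_{L^q}\Big\|\sum_{t\le k'}a_{it}u_t\Big\|_{L^p}.$$
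Corollary 3.3, applied to the truncated vectors $a_i$, completes the proof. ∎

*Remarks.* The training procedure does not depend on the reference, so one stack competes with all references at once. For fixed $\zeta$, the excess is $\mathcal O(\Lambda\sqrt{d_h/d})$ in class (U) and $\mathcal O(\Lambda d_h^{1/p}\sqrt{p/d})$ in class (O). A constant $p$ therefore handles any polynomial degree of over-completeness. The decoder need not be incoherent, and its hidden units may be arbitrarily dependent.

## 4 Distributed DA pre-training

The distributed analysis of [16] uses sub-networks containing a fraction $\tau>1-\zeta$ of the visible units, although its experiments succeed with much smaller fractions. We now show that the encoder can be confined to a sub-network whose size does not grow with $d$ at all.

Order the visible units uniformly at random and train $k$ layers. Draw $D$ uniformly from $\{1,\dots,k\}$, and output
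$$\hat\theta_j=\theta_j\quad(j<D),\qquad\hat\theta_j=\theta_j^D\quad(j\ge D).$$
This network reads fewer than $k$ units and reconstructs all $d$ of them. The remaining units serve only as targets during training.

**Theorem 4.1 (Global guarantee for a random sub-network).** *For every distribution and every reference,*
$$\mathcal L(\hat\theta)\le\mathcal L(\theta^*)+\frac{6\Lambda_p(\theta^*)}{1-\zeta}\sqrt{\frac pk}+\frac1k .$$

*Proof.* Let $e_t$ be the expected excess loss of layer $t$ on the $t$-th unit, averaged also over the order. Layer $t$ depends on the order only through its first $t-1$ entries. So its expected excess loss is $e_t$ at every position $j\ge t$. Averaging over $D$,
$$\mathcal L(\hat\theta)-\mathcal L(\theta^*)=\sum_{t\le k}\pi_te_t,\qquad\pi_t=\frac{(k-t)+(d-t+1)}{dk}.$$
For a random order, $\mathbb E(\sum_{t\le k}a_{it}^2)^{1/2}\le\sqrt{k/d}\,\|a_i\|$. By (5), every partial sum of the $e_t$ is therefore at most $3\Lambda_p\sqrt{pk}/(1-\zeta)+k\delta$. The $\pi_t$ are positive and decreasing, and $\pi_1\le2/k$. Summation by parts and $2\delta\le1/k$ give the claim. ∎

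**Corollary 4.2 (Sample size estimates).** *Let $\Lambda\ge1$, $\epsilon\in(0,1]$ and $G=12\Lambda/((1-\zeta)\epsilon)$. The bound $\mathcal L(\hat\theta)\le\mathcal L(\theta^*)+\epsilon$ holds*

*(a) for all references in class (U), with $k=\lceil2G^2d_h\rceil$;*

*(b) for all references in class (O), with $k=\mathcal O\big((G^2\log2d_h)^{1+\beta}\big)$, for any fixed $\beta\in(0,1]$,*

*provided that $k\le d$. In both cases the number of examples is polynomial in $G$ and $d_h$ and independent of $d$. The training time is $d^{3/2}\,\mathrm{poly}(G,d_h)$.*

*Proof.* For (a), take $p=2$. For (b), let $k_0=G^2\log2d_h$ and take
$$p=2\Big\lceil\frac{\log2d_h}{\beta\log k_0}\Big\rceil,\qquad k=\lceil G^2pk_0^\beta\rceil,$$
so that $d_h^{2/p}\le k_0^\beta$. In both cases each error term in Theorem 4.1 is at most $\epsilon/2$. In (b) we have $k=\mathcal O(k_0^{1+\beta})$ and $k_0^p\le k_0^2(2d_h)^{2/\beta}$, so $k^{\mathcal O(p)}$ is polynomial. ∎

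*Remarks.* The rate in (a) is the one known from trace-norm methods [21, 7], if an example is read as a task and a visible unit as a data point. What is new there is that layer-wise gradient training attains it.

For (b), the method of [11] needs $d^{\mathcal O(p)}$ examples to reach error $\mathcal O(\mathrm{opt})+\epsilon$ with codes of length $\tilde{\mathcal O}(\Lambda^2d_h^{1/p}/\epsilon^2)$. The stack reaches $\mathrm{opt}+\epsilon$ from a corrupted input, with a number of examples independent of $d$.

The next lemma shows that, for large $d$, the dependence of $k$ on $d_h$ and $\epsilon$ is optimal in (a), and optimal up to the exponent $\beta$ in (b).

**Lemma 4.3 (Smaller sub-networks fail).** *Let $\ell(x,\theta)=|x-\theta|$, and let $m\le k$ divide $d$. There are a distribution on $\{\pm1\}^d$ and a reference with the following properties. The reference lies in (U) with $d_h=m$ and in (O) with $d_h=2^m$, both with $\Lambda=1$. Every rule that reads at most $k$ units, chosen independently of the test example, has excess loss at least $\frac14\sqrt{m/k}-k/d$.*

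*Proof.* Split the units into $m$ equal blocks, and give the blocks independent uniform signs $s_i$. Each unit of block $i$ independently equals $s_i$ with probability $(1+\eta)/2$, where $\eta=\frac12\sqrt{m/k}$. The reference outputs $s_i$ on block $i$ and has loss $1-\eta$.

Suppose that $k_i$ units of block $i$ are read. Their laws under $s_i=\pm1$ have Hellinger affinity $(1-\eta^2)^{k_i/2}$, hence total variation distance at most $\eta\sqrt{k_i}$. On an unread unit $j$ of this block, the loss is at least $1-\eta\,\mathbb E[s_i[\theta_j]_1]\ge1-\eta^2\sqrt{k_i}$. By concavity of the square root, the average loss over all units is at least $1-\eta^2\sqrt{k/m}-k/d=1-\eta/2-k/d$. ∎

## 5 Multi-pass DA pre-training

Summed over the visible units, the excess loss in Theorem 3.4 grows like $\sqrt d$. For losses with curvature, repeating the stack reduces this to at most $\log d$.

**Assumption (A3).** $\ell(x,\cdot)$ is $\mu$-strongly convex on $[-B,B]$, where $0<\mu\le1$.

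Together with (A2), this implies $\mu B\le1$. The cross-entropy satisfies (A3) with $\mu=e^{-B}/4$.

Let $k=d$ and $J=\lceil\log_2d\rceil$. We train $J$ stacks, called *passes*, one after another. Let $\theta^{(l)}$ be the output of pass $l$. Put $c^{(0)}=0$ and $c^{(l)}_t=[\theta_t^{(l)}]_B$. In pass $l$, layer $t$ receives the earlier innovations of that pass together with $c_1^{(l-1)}/B,\dots,c_t^{(l-1)}/B$.

All passes use the same corruption $\xi$. Since $c_t^{(l-1)}$ depends only on units before $t$, the results of Section 3 apply to every pass. The final output is
$$\hat\theta=\sum_{l=1}^J2^l\theta^{(l)}\Big/\sum_{l=1}^J2^l.$$

We consider two kinds of references $\theta^*\in[-B,B]^d$ and assign to each a complexity $\kappa\ge1$.

- **(i)** If $\theta^*$ lies in a fixed subspace of dimension $m\ge1$, let $\kappa=m\log(e+d/m)$.
- **(ii)** If $\theta^*$ takes at most $M$ values, let $\kappa=p\,(M\log_22d)^{2/p}$.

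Case (ii) puts no restriction on the form of the decoder. The next lemma shows that a pass pays only for the part of the reference that the previous pass missed. Its proof uses the log-determinant potential of online regression [2] and self-normalization [14].

**Lemma 5.1 (Localized correlation).** *Let $u$ be the innovations of pass $l$, and let $c=c^{(l-1)}$. In both cases,*
$$\mathbb E[u\cdot\theta^*]\le B+6\sqrt{\kappa\,\big(\mathbb E\|\theta^*-c\|^2+B^2\kappa\big)}.$$

*Proof.* Let $s\le t$. Apply Lemma 3.1(b) to the coordinate $c_s/B$, with $z_0=0$ and $\eta=\delta^{1/3}$. The Gaussian factor differs from $1$ by at most $d\eta^2$. Hence
$$|\mathbb E[u_tc_s]|\le B(\delta/\eta+d\eta^2)\le B/d^2.\tag{6}$$

*Case (i).* Choose an orthonormal basis of the subspace. Then $\theta_t^*=w_t\cdot h$, where $\sum_tw_tw_t^T=I_m$ and $\|h\|^2\le B^2d$. Put $\lambda=m/d$ and $A_t=\lambda I+\sum_{s\le t}w_sw_s^T$. Let $Z_{ts}=w_s^TA_t^{-1}w_t$ for $s\le t$, and $Z_{ts}=0$ otherwise. Let $\Gamma$ be the matrix whose $t$-th row is $(Z_{t1},\dots,Z_{td},\sqrt\lambda\,w_t^TA_t^{-1})$.

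Expanding $\theta_t^*=h^TA_tA_t^{-1}w_t$ gives
$$\theta^*=Zc+\Gamma v,\qquad v=(\theta^*-c,\ \sqrt\lambda\,h).$$
The $t$-th row of $\Gamma$ has squared norm $w_t^TA_t^{-1}w_t=1-\det A_{t-1}/\det A_t$. Thus $|Z_{ts}|\le1$ and
$$\|\Gamma\|_F^2\le\log\frac{\det A_d}{\det A_0}=m\log(1+d/m)\le\kappa.$$
By (6), $\mathbb E[u\cdot Zc]\le B$. The condition on $\delta$ also holds with $2$ in place of $p$. So Corollary 3.3, applied to each column of $\Gamma$, gives $\mathbb E\|\Gamma^Tu\|^2\le18\kappa$. Finally $\|v\|^2\le\|\theta^*-c\|^2+B^2m$, and Cauchy–Schwarz finishes this case.

*Case (ii).* Fix a possible value $a$ of $\theta^*$, and put $X=u\cdot(c-a)/B$ and $\rho=\|c-a\|/B\le2\sqrt d$. Let $z_0$ equal $a_s/B$ in the coordinate that holds $c_s/B$, and zero elsewhere. For $\eta\in[d^{-1/2},1]$, take $g_t=\eta(c_t-a_t)/B$ and $\lambda_t=1$ in Lemma 3.2. Its hypothesis holds because $g_t$ is a coordinate of $y^t$ that is absent from $y^{t-1}$. Since $\|y^d\|^2\le1+\eta^2\rho^2$,
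$$\mathbb E\big[(\eta X)^pe^{-\eta^2\rho^2/2}\big]\le4\sqrt e\,(p/2)^p.\tag{7}$$

Consider the values $\eta=2^i/\sqrt d\le1$ with integers $i\ge0$. There are at most $L=\log_22d$ of them. The random number $\eta_*=\sqrt{p/(\rho^2+p)}$ lies in $[1/(2\sqrt d),1]$, so one of these values equals $s\eta_*$ with $s\in[1/2,2]$. For that value, the integrand of (7) is at least
$$(\eta_*X)^p\big(se^{-s^2/2}\big)^p\ge(\eta_*X/4)^p.$$
Summing (7) over all the values of $\eta$ and taking $p$-th roots,
$$\Big\|\frac{u\cdot(a-c)}{\sqrt{\|a-c\|^2+pB^2}}\Big\|_{L^p}\le2\sqrt p\,(4\sqrt e\,L)^{1/p}\le6\sqrt p\,L^{1/p}.$$
The maximum of the absolute value of this ratio over the $M$ values of $a$ has $L^p$ norm, and hence $L^2$ norm, at most $6\sqrt p\,(ML)^{1/p}=6\sqrt\kappa$. By Cauchy–Schwarz,
$$\mathbb E[u\cdot(\theta^*-c)]\le6\sqrt{\kappa\,(\mathbb E\|\theta^*-c\|^2+pB^2)}.$$
Now use $p\le\kappa$, and $\mathbb E[u\cdot c]\le B$ from (6). ∎

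**Theorem 5.2 (Fast rates for multi-pass DA).** *Assume (A1)–(A3). For every distribution and every reference of kind (i) or (ii),*
$$\sum_{t=1}^d\mathbb E\big[\ell(x_t,\hat\theta_t)-\ell(x_t,\theta^*_t)\big]\le\frac{40\,\kappa}{\mu(1-\zeta)^2}.$$
*Training takes $d^{\mathcal O(p)}$ examples and operations. In case (i) one may take $p=2$.*

*Proof.* Consider pass $l$ and unit $t$. The function $s\mapsto\ell(x_t,s)-\ell(x_t,\theta_t)+r_t(s-\theta_t)$ is convex, non-negative and zero at $\theta_t$. Its minimum over $[-B,B]$ is therefore attained at $c_t^{(l)}$. By (A3),
$$\ell(x_t,\theta_t)-\ell(x_t,\theta_t^*)\le r_t\theta_t^*-r_t\theta_t-\frac\mu2\big(\theta^*_t-c_t^{(l)}\big)^2.$$
Let $E_l$ be the total excess loss of pass $l$, and let $D_l=\mathbb E\|\theta^*-c^{(l)}\|^2$. Summing over $t$ and using Lemmas 3.1(a) and 5.1,
$$\begin{aligned}E_l&\le\frac{B+6\sqrt{\kappa(D_{l-1}+B^2\kappa)}}{1-\zeta}+d\delta-\frac\mu2D_l\\&\le\frac B{1-\zeta}+\frac{36\kappa}{\mu(1-\zeta)^2}+\frac\mu4(D_{l-1}+B^2\kappa)+1-\frac\mu2D_l\\&\le\frac{39\kappa}{\mu(1-\zeta)^2}+\frac\mu4D_{l-1}-\frac\mu2D_l.\end{aligned}$$
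The last line uses $\mu B\le1$ and $\mu\le1\le\kappa$.

Multiply by $2^l$ and sum over $l$. The last two terms telescope to at most $\mu D_0/2\le d/(2\mu)$, while $\sum_l2^l\ge d$. By convexity, the excess loss of $\hat\theta$ is at most the weighted average of the $E_l$, which proves the bound. ∎

We now return to the objective (1). Use the Huber loss $\ell(x,\theta)=\varphi(x-\frac12-\theta)$, where $\varphi(s)=s^2/2$ for $|s|\le1$ and $\varphi(s)=|s|-\frac12$ otherwise. For $x\in[0,1]$ it satisfies (A1)–(A3) with $B=1/2$ and $\mu=1$. The reconstruction is $\hat x_t=\frac12+[\hat\theta_t]_{1/2}$.

**Corollary 5.3 (Comparison with the global minimum of (1)).** *For every distribution on $[0,1]^d$ and every $d_h$,*
$$\mathbb E\|x-\hat x\|^2\le f^*+2+\frac{80\,p\,d^{6d_h/p}}{(1-\zeta)^2}.$$

*Proof.* Fix any $W$, run its DA on an independent corruption of $x$, and round each output down to a multiple of $1/d$. Rounding changes the total squared error by at most $2$.

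The rounded vector is determined by the membership of the code in $d(d-1)$ half-spaces of $\mathbb R^{d_h}$. It therefore takes at most $M=\sum_{i\le d_h}\binom{d(d-1)}i\le d^{2d_h}$ values. After subtracting $1/2$, it is a reference of kind (ii) with $\kappa\le p\,d^{6d_h/p}$, and its Huber loss is half its squared error. Since $(x_t-\hat x_t)^2\le2\ell(x_t,\hat\theta_t)$, Theorem 5.2 gives the bound with $f(W)$ in place of $f^*$. Take the infimum over $W$. ∎

Note that $f^*$ may be of order $d$. For fixed $\zeta$, taking $p$ of order $d_h\log d$ (when this is at most $d$) gives $f^*+\mathcal O(d_h\log d)$. Taking $p$ of order $d_h/\beta$ gives $f^*+\mathcal O(d_hd^\beta/\beta)$. This corollary allows unbounded weights, but its running time is exponential in $d_h$.

Next, take binary data, the cross-entropy and $\zeta=0$. Since $\hat\theta_t$ is a function of $x_1,\dots,x_{t-1}$, the trained network defines a probability distribution
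$$Q(x)=\prod_t\sigma(\hat\theta_t)^{x_t}\big(1-\sigma(\hat\theta_t)\big)^{1-x_t},$$
which can be evaluated and sampled exactly.

**Corollary 5.4 (Density estimation).** *Suppose that, given a latent vector $\theta^*\in[-B,B]^d$ with an arbitrary distribution, the $x_t$ are independent bits with means $\sigma(\theta_t^*)$.*

*(a) If $\theta^*$ lies in an $m$-dimensional subspace, then after polynomial time*
$$\mathbb E\,\mathrm{KL}(\mathcal D\,\|\,Q)\le160\,e^B\,m\log(e+d/m).$$

*(b) If $\theta^*$ takes at most $M$ values and $p=2\lceil\log(M\log_22d)\rceil\le d$, then after time $d^{\mathcal O(p)}$*
$$\mathbb E\,\mathrm{KL}(\mathcal D\,\|\,Q)=\mathcal O\big(e^B\log(M\log_22d)\big).$$

*Proof.* The total loss of $\hat\theta$ is the entropy of $x$ plus $\mathbb E\,\mathrm{KL}(\mathcal D\|Q)$. The total loss of $\theta^*$ is the conditional entropy of $x$ given $\theta^*$, which is at most the entropy of $x$. Apply Theorem 5.2 with $\mu=e^{-B}/4$. ∎

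*Remarks.* Part (a) covers restricted and deep Boltzmann machines and deep belief networks whose lowest hidden layer has $m-1$ units. It puts no condition on the layers above. Learning even restricted Boltzmann machines to small total variation distance is hard under a noisy parity assumption [5].

Part (b) covers mixtures of $M$ product distributions with bounded logits, with no separation between the components. For comparison, the algorithm of [8] reaches small total variation distance in time $d^{\mathcal O(M^2)}$. The trade-off between $p$ and $M^{1/p}$ resembles the one obtained by sum-of-squares methods for clustering separated mixtures [15, 19].

For fixed $B$ and large $d/m$, the order in (a) cannot be improved efficiently.

**Lemma 5.5 (Optimality among efficient methods).** *Assume that there are one-way functions secure against polynomial-size circuits. Let $d$ be a multiple of $m$ and bounded by a polynomial in $m$. Consider any polynomial-time learner that outputs a circuit evaluating a probability distribution $Q$. For all large $m$, some distribution as in Corollary 5.4(a), with $B=\log3$, satisfies*
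$$\mathbb E\,\mathrm{KL}(\mathcal D\,\|\,Q)\ge\frac m2\log\frac dm-\mathcal O(m).$$

*Proof.* Let $A$ be the largest power of two not exceeding $\sqrt{d/m}$. Split the units into $m$ equal blocks. Given $s\in\{0,\dots,A-1\}^m$, let the units of block $i$ be independent bits of mean $\frac14+s_i/(2A)$. Under $\mathcal D_0$, the vector $s$ is uniform. Under $\mathcal D_1$, it is the output of a pseudorandom generator on a fresh $m$-bit seed. One-way functions yield such generators, with any polynomial stretch [29].

Rounding the rescaled mean of block $i$ gives an integer estimate of $s_i$ with expected absolute error at most $3/2$. This error has bounded entropy. So under $\mathcal D_0$ the mutual information satisfies $I(s;x)\ge m\log A-\mathcal O(m)$. Under $\mathcal D_1$ we have $I(s;x)\le m\log2$.

Train the learner, put $Q'=(Q+2^{-d})/2$, and evaluate $\log\big(\Pr(x\mid s)/Q'(x)\big)$ on a fresh pair $(s,x)$. This statistic is bounded by $\mathcal O(d)$ and is efficiently computed from polynomially many independent copies of $s$. Its means under $\mathcal D_0$ and $\mathcal D_1$ therefore differ by $o(1)$. Under either distribution, the mean equals $I(s;x)+\mathbb E\,\mathrm{KL}(\mathcal D\|Q')$. Hence $\mathbb E\,\mathrm{KL}(\mathcal D_1\|Q')\ge m\log A-\mathcal O(m)$. Since $Q'\ge Q/2$, the same bound holds for $Q$. ∎

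## 6 Conclusion

When each layer of a stacked DA receives the innovations of the earlier layers, the local conditions that RSG enforces combine into a comparison with the globally optimal autoencoder. This comparison needs no model of the data and no restriction on the competing encoder. It gives polynomial sample sizes, sub-networks of optimal or nearly optimal size, and a likelihood guarantee of the best order available to efficient methods.

The polynomials in (2) are large, and we report no experiments. The analysis does not identify the weights of the reference, and it does not cover stacks that pass on hidden activations. It remains open whether narrow layers suffice, and whether the factor $e^B$ in Corollary 5.4 can be made polynomial in $B$.
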